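# Angluin Learning under Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{co}$ algorithm of Barlocco and Kupke learns the minimal form of a coalgebra by selecting one state for each behaviour. We ask how many states a learner has to inspect when successors can cancel each other, as they do in systems with negative weights. On such systems $L^{co}$ may run forever. We associate with every finitary set functor $T$ and branching bound $k$ an integer $\kappa$, the value of a finite game. We give an algorithm that learns every $k$-branching $T$-coalgebra with an $n$-state minimal form using at most $1+\kappa+\dots+\kappa^{n-1}$ inspections. In the presence of infinitely many propositional variables this is optimal, up to a factor depending only on $k$. The cost of learning is therefore either linear or exponential, and it is exponential exactly when $T$ contains a cube term with parameters. We also prove that $\kappa\le\lceil k/2\rceil$ for all functors. Real-weighted systems and monotone neighbourhood models attain this value, and for them our bound is exact.

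**Keywords:** automata learning, coalgebra, modal logic, query complexity, cube terms

## 1 Introduction

Barlocco and Kupke [2] extended Angluin's $L^*$ algorithm [1] from automata to coalgebras, with modal formulas in the role of tests. Their teacher holds a pointed coalgebra, possibly infinite, that is behaviourally equivalent to a well-pointed coalgebra with $n$ states. Their algorithm $L^{co}$ collects a set $S$ of the teacher's states and builds its conjectures from the transitions of these states. Much of its appeal lies in the bound $\#S\le n$: the learner looks inside no more states than the answer has.

In this paper we determine for which types of system any learner can be this economical, and what the cost is for all the others.

### 1.1 What can go wrong

Suppose that a state of a weighted system has the successors $y,g,g'$ with weights $1,1,-1$. If $g$ and $g'$ are equivalent, they cancel, and their behaviour need not occur in the minimal system at all. As long as the tests do not separate the three states, $L^{co}$ may select $g$ as their representative. It then starts to learn a system that is irrelevant and possibly infinite, and the teacher's counterexamples need never reveal the mistake (Example 5).

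Thus Lemma 1, Theorem 3 and Proposition 1 of [2], which are stated for arbitrary finitary functors, need a further hypothesis. The later paper [3] assumes that the functor preserves inverse images, which rules out cancellation. We will see that this assumption is not needed for learning, and that it is stronger than necessary even for efficient learning.

### 1.2 What learning costs

We measure cancellation by a game played on a single transition. Its largest value on transitions with at most $k$ successors is the *cancellation number* $\kappa=\kappa_T(k)$. Put
$$N_r(n)=1+r+\dots+r^{n-1}.$$
Our results are the following.

- For every finitary functor and every expressive logic, $N_\kappa(n)$ inspections of states suffice (Theorem 1).
- If there are infinitely many propositional variables, every learner needs $N_\kappa(n-k+1)$ inspections, however many logical queries and conjectures it makes (Theorem 2 and Corollary 1).
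- We always have $\kappa\le\lceil k/2\rceil$ (Proposition 1). For real-weighted systems the optimal number of inspections is exactly $N_{\lceil k/2\rceil}(n)$, so no type of system is harder to learn in this sense.
- We have $\kappa=1$ for all $k$ iff $T$ has no *cube*. Such functors can be learned within all the bounds stated in [2], and they properly include the functors that preserve inverse images.

### 1.3 Related Work

The closest work is [2] and its categorical development [3], where preservation of inverse images is part of Assumption 19. We take from [2] the sharp tables, the conjectures obtained by filtration and the treatment of counterexamples, which goes back to [15]. It is known that without preservation of inverse images successors can disappear under morphisms [5, 6], and that taking the reachable part then need not commute with taking the simple quotient [7]. To our knowledge, the effect of this on the complexity of learning has not been studied.

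Other categorical frameworks [9, 10] learn automata up to language equivalence. The polynomial learnability of weighted automata over a field [11] also concerns a different problem: its queries return numbers, and its target is a linear automaton instead of a bisimulation quotient.

Cube terms come from universal algebra [12], where they make certain classes of relations polynomially learnable [13]. Here they have the opposite effect. A pick that cannot be cancelled in our game resembles the distinguished coordinate of a cube term blocker [14]. Our lower bound iterates one gadget along a tree, a familiar device in decision tree complexity (cf. [16]).

## 2 Preliminaries

Throughout, $T$ is a finitary set functor with $T1\neq\emptyset$. As in [2] we assume, without loss of generality, that $T$ preserves inclusions and intersections. We write $\#X$ for the size of a set $X$.

### 2.1 Coalgebra

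For $t\in TX$ let $\mathrm{Base}(t)$ be the least set $B\subseteq X$ with $t\in TB$. This set is finite. We use the following standard fact freely.

**Fact 1.** *Let $t\in TX$ and $f:X\to W$. Then $Tf(t)$ depends only on the restriction of $f$ to $\mathrm{Base}(t)$. Moreover $\mathrm{Base}(Tf(t))\subseteq f[\mathrm{Base}(t)]$, with equality if $f$ is injective on $\mathrm{Base}(t)$.*

The *successors* of a state $x$ in a coalgebra $\gamma:X\to TX$ are the elements of $\mathrm{Base}(\gamma(x))$. The coalgebra is *$k$-branching*, for $k\geq1$, if every state has at most $k$ successors. Two states are *behaviourally equivalent* if they are identified by morphisms into a common coalgebra. A pointed coalgebra is *well-pointed* [4] if it has no proper quotient and no proper pointed subcoalgebra. It is *regular* if it is behaviourally equivalent to a finite well-pointed coalgebra, which we call its *minimal form*.

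### 2.2 Coalgebraic Modal Logic

Fix a set $\Lambda$ of modal operators, interpreted by predicate liftings $[\![\heartsuit]\!]_X:(\mathcal PX)^l\to\mathcal PTX$. Formulas are given by
$$\varphi::=\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\heartsuit(\varphi_1,\dots,\varphi_l),$$
and $x\models\heartsuit(\varphi_1,\dots,\varphi_l)$ iff $\gamma(x)\in[\![\heartsuit]\!]_X([\![\varphi_1]\!],\dots,[\![\varphi_l]\!])$. Naturality of the liftings says that for $f:X\to W$,
$$t\in[\![\heartsuit]\!]_X(f^{-1}V_1,\dots,f^{-1}V_l)\quad\text{iff}\quad Tf(t)\in[\![\heartsuit]\!]_W(V_1,\dots,V_l).$$
Consequently morphisms preserve and reflect truth, and the arguments of a modality matter only at the successors of the current state.

We always assume that the language is *expressive*: states that satisfy the same formulas are behaviourally equivalent. Every finitary functor has a separating set of liftings, and such a set yields an expressive language [17]. The *size* of $\varphi$ is the size of its set $\mathrm{Sub}(\varphi)$ of subformulas.

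Let $\Sigma$ be a finite set of formulas. The *type* of a state is $\tau_\Sigma(x)=\{\varphi\in\Sigma\mid x\models\varphi\}$. For $U\subseteq\mathcal P\Sigma$, let $\chi_U$ be a Boolean combination of formulas from $\Sigma$ that holds exactly at the states with type in $U$. We write $\pi_\Sigma(x)$ for the partition of the successors of $x$ according to their types.

### 2.3 Learners

The teacher holds a regular pointed coalgebra $(X,\gamma,x_0)$, the *input*. At first only $x_0$ is known to the learner, who can make three kinds of *request*.

- An *inspection* of a known state $x$ returns $\gamma(x)$, and the successors of $x$ become known.
- A *logical query* asks whether a formula holds at a known state.
- A *conjecture* is a finite pointed coalgebra. The teacher accepts it if it is behaviourally equivalent to the input. Otherwise she returns a *counterexample*, that is, a formula distinguishing the two points.

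Inspections are implicit in [2], where the algorithm reads $\gamma(s)$ for every $s\in S$. Learners are deterministic and must reach an accepted conjecture after finitely many requests, whichever counterexamples they receive. We count requests only, and not the computation between them.

## 3 The Cancellation Game

Let $t\in TX$ and let $\pi$ be a partition of $\mathrm{Base}(t)$. We write $t/\pi\in T\pi$ for the image of $t$ under the quotient map. A block of $\pi$ is *live* if it belongs to $\mathrm{Base}(t/\pi)$, and *dead* otherwise. For a weighted transition, the dead blocks are those of total weight zero.

**Lemma 1.**
1. *If $\pi'$ refines $\pi$, every live block of $\pi$ contains a live block of $\pi'$. In particular, a common block that is dead in $\pi'$ is dead in $\pi$.*
2. *If $f,g:\mathrm{Base}(t)\to W$ are constant on the blocks of $\pi$ and agree on the live ones, then $Tf(t)=Tg(t)$.*

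*Proof.* For the first claim apply Fact 1 to $t/\pi'$ and the canonical map $\pi'\to\pi$. For the second apply it to $t/\pi$ and the maps $\pi\to W$ induced by $f$ and $g$. ∎

**Definition 1.** A *position* is a triple $(t,\pi,C)$ in which $C$ is a live block of $\pi$. We call $C$ the *remainder*. In a round of the game, Seeker *picks* some $x\in C$. Hider tries to *cancel* the pick by naming a set $D$ with $x\in D\subsetneq C$ that is dead in the partition $\pi_D$ obtained by splitting $C$ into $D$ and $C\setminus D$. If he succeeds, play continues at $(t,\pi_D,C\setminus D)$, which is a position by Lemma 1. The *rank* of a position is
$$\mathrm{rk}(t,\pi,C)=1+\min_{x\in C}\ \max_{D\text{ cancels }x}\mathrm{rk}(t,\pi_D,C\setminus D),$$
where $\max\emptyset=0$. A pick attaining the minimum is *optimal*. The *cancellation number* $\kappa_T(k)$ is the largest rank of a position with $\#\mathrm{Base}(t)\le k$, or $1$ if there is no such position.

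From a position of rank $r$, a Seeker who picks optimally makes at most $r$ picks, and Hider can achieve $r-1$ cancellations against any Seeker.

Rank at least $2$ has an equational meaning. Write elements of $TX$ as terms and maps $Tf$ as substitutions. A *cube* in $T$ is an element $t(x_1,\dots,x_l;\vec u)$ such that $y\in\mathrm{Base}(t(y,\dots,y;\vec u))$ and such that for every $i$ there is an identity
$$t(v_1,\dots,v_l;\vec u)=t(y,\dots,y;\vec u)\qquad\text{with }v_1,\dots,v_l\in\{y,z\}\text{ and }v_i=z .$$
Here $y$ and $z$ are distinct fresh variables. These are the cube identities of [12], with parameters $\vec u$ and without idempotence. Typical cubes are $x_1-x_2+x_3$ and the majority function.

Take $C$ to consist of the $x_i$ that occur in $\mathrm{Base}(t)$, and let the parameters stand for the other blocks. The identities then say that every pick can be cancelled. Hence *$T$ has no cube iff $\kappa_T(k)=1$ for all $k$.*

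The next lemma says that values placed on cancelled sets have no effect.

**Lemma 2.** *Suppose a play leads from $(t,\pi,C)$ to $(t,\pi',C')$. Let $f,g:\mathrm{Base}(t)\to W$ be constant on the blocks of $\pi'$ and of $\pi$ respectively, and let them agree outside $C\setminus C'$. Then $Tf(t)=Tg(t)$.*

*Proof.* We use induction on the number of cancellations. If there are none, then $f=g$. Otherwise let $D$ be the last cancelled set, and change the value of $f$ on $D$ to its value on $C'$. As $D$ is dead in $\pi'$, this does not change $Tf(t)$. The new map satisfies the hypothesis for the play without its last round. ∎

Hider may be able to cancel single elements, so the obvious bound on the rank is $\#C$. Playing two games against each other halves it.

**Proposition 1.** *If $(t,\pi,C)$ has rank $r$, then $\#C\ge 2r-1$. Hence $\kappa_T(k)\le\lceil k/2\rceil$ for every $T$.*

*Proof.* Fix a play with $r-1$ cancellations. It yields a partition $\alpha$ of $C$ into $r$ sets, one of which is its final remainder $C^*$. Start a second play from $(t,\pi,C)$, in which Hider follows a strategy guaranteeing $r-1$ cancellations. At each stage it yields a partition $\beta$ of $C$ with a remainder $C'$. Consider the bipartite multigraph whose two sides are $\alpha$ and $\beta$, and in which each $x\in C$ is an edge joining the two sets that contain it.

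We claim that $C^*$ and $C'$ are always connected. Suppose not. Define $f$ on $\mathrm{Base}(t)$ by sending the edges in the component of $C^*$ to $y$, the other elements of $C$ to $z$, and every element outside $C$ to its $\pi$-block. Let $g_y$ and $g_z$ agree with $f$ outside $C$, and send all of $C$ to $y$ and to $z$ respectively. The map $f$ is constant on the members of $\alpha$ and of $\beta$. Lemma 2, applied to each play, therefore gives
$$Tg_y(t)=Tf(t)=Tg_z(t).$$
Since $C$ is live, $y$ belongs to the base of the left-hand side. It does not belong to the base of the right-hand side. This contradiction proves the claim.

In the second play let Seeker always pick the last edge of a shortest path from $C^*$ to $C'$. The set that Hider cancels contains this edge. It is therefore joined to $C^*$ by a path that avoids the new remainder, and such a path survives all later rounds. After $r-1$ rounds every member of $\beta$ is connected to $C^*$. Every member of $\alpha$ meets a member of $\beta$, so the graph is connected. It has $2r$ vertices and $\#C$ edges, whence $\#C\ge 2r-1$. ∎

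## 4 The $L^{bt}$ Algorithm

Our algorithm adds backtracking to $L^{co}$. It chooses representatives by playing Seeker, and withdraws a representative when the tests cancel it. Since the teacher need not supply such tests, the learner generates them itself.

In this section $(X,\gamma,x_0)$ is the input, and $(Y,\delta,y_0)$ is its minimal form, with $\#Y=n$.

### 4.1 Witnesses & Stack Tables

By Fact 1, a block of $\pi_\Sigma(s)$ is live iff its type belongs to the base of $T\tau_\Sigma(\gamma(s))$. We first show that liveness can be certified by a formula.

**Lemma 3.** *Let $s$ be a state of a coalgebra with structure $\gamma$, let $u=T\tau_\Sigma(\gamma(s))$ and let $\sigma\in\mathrm{Base}(u)$. Suppose that some state of some coalgebra has a type other than $\sigma$. Then there is a formula $w$, depending only on $\Sigma$, $u$ and $\sigma$, such that in every coalgebra $(Z,\zeta)$:*
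1. *every state $x$ with $T\tau_\Sigma(\zeta(x))=u$ satisfies $w$;*
2. *every state satisfying $w$ has a successor of type $\sigma$.*

We call $w$ a *witness* for $\sigma$ at $s$.

*Proof.* It suffices to find a modality $\heartsuit$ and sets $U_i,U_i'\subseteq\mathrm{Base}(u)$ with $U_i\setminus\{\sigma\}=U'_i\setminus\{\sigma\}$, such that $u$ lies in exactly one of $[\![\heartsuit]\!](U_1,\dots,U_l)$ and $[\![\heartsuit]\!](U'_1,\dots,U'_l)$. Indeed, put
$$w=\neg\big(\heartsuit(\chi_{U_1},\dots,\chi_{U_l})\leftrightarrow\heartsuit(\chi_{U'_1},\dots,\chi_{U'_l})\big).$$
The first property follows by naturality. If a state has no successor of type $\sigma$, then $\chi_{U_i}$ and $\chi_{U'_i}$ agree on its successors, so $w$ fails there.

To find the sets, take a coalgebra $Z$ that contains $s$ and a state $z$ of type other than $\sigma$. Choose $f:\mathrm{Base}(u)\to Z$ sending each type to a state of that type. Let $f'$ agree with $f$, except that $f'(\sigma)=z$. Adjoin to $Z$ two new states with transitions $Tf(u)$ and $Tf'(u)$.

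If morphisms $h$ and $h'$ identified these states, we would have $T(hf)(u)=T(h'f')(u)$. Morphisms preserve types, so $hf$ is injective and the base of the left-hand side contains a state of type $\sigma$. The image of $h'f'$ contains no such state. The new states are therefore inequivalent.

By expressivity some formula distinguishes them, and hence so does one of the form $\heartsuit(\psi_1,\dots,\psi_l)$. Take $U_i=f^{-1}[\![\psi_i]\!]$ and $U_i'=f'^{-1}[\![\psi_i]\!]$. ∎

**Definition 2.** A *stack table* consists of a finite set $\Sigma$ of formulas and a sequence of *entries* $s_1=x_0,s_2,\dots,s_j\in X$. Each *height* $i\ge2$ carries a parent height $p(i)<i$ and a position $(\gamma(s_{p(i)}),\pi_i,C_i)$ in which $s_i$ is an optimal pick. We require that

- (I1) $\pi_\Sigma(s_{p(i)})$ refines $\pi_i$;
- (I2) no element of $C_i$ has the type of one of $s_1,\dots,s_{i-1}$.

The table is *closed* if, for every entry $s$, every live block of $\pi_\Sigma(s)$ has the type of an entry.

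By (I2) the entries have distinct types, so tables are sharp in the sense of [2]. Enlarging $\Sigma$ preserves (I1) and (I2). We do not require $\Sigma$ to be closed under subformulas.

Let $S$ be the set of entries. Let $\rho:X\to S$ send a state to the entry of the same type if there is one, and to $x_0$ otherwise. The *conjecture* of a closed table is $(S,\eta,x_0)$, where $\eta(s)=T\rho(\gamma(s))$.

### 4.2 Description of the algorithm

Let $R$ consist of $x_0$ and the successors of those current entries that have been inspected. Whenever $\Sigma$ or $R$ grows, the learner uses logical queries to determine the types of the states in $R$. The algorithm does not need to know $n$ or $k$.

1. Start with the single entry $x_0$ and $\Sigma=\emptyset$.
2. *Audit.* Replace $\Sigma$ by a subset of at most $\#R-1$ formulas that induces the same partition of $R$. Then, for $i=j,j-1,\dots,2$, consider the block $D$ of $s_i$ in $\pi_\Sigma(s_{p(i)})$, for the current $\Sigma$.
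   - If $D$ is live, add to $\Sigma$ a witness for $\tau_\Sigma(s_i)$ at $s_{p(i)}$.
   - If $D$ is dead, *backtrack*: delete the entries above height $i$, play $D$ as Hider's move at height $i$, replace $s_i$ by an optimal pick in the new position, and restart Step 2.
3. Inspect the top entry $s_j$.
4. If the table is closed, submit its conjecture. If it is accepted, stop. Otherwise add all subformulas of the counterexample to $\Sigma$.
5. *Push.* Choose an entry $s$ and a live block $C$ of $\pi_\Sigma(s)$ whose type is not that of an entry. Create a new top entry with parent $s$, by an optimal pick in the position $(\gamma(s),\pi_\Sigma(s),C)$. Go to Step 2.

During an audit all entries below the top one have been inspected. The subset in Step 2 is obtained by going through $\Sigma$ and keeping a formula only if it splits a class. This preserves (I1) and (I2), which concern only the partition of $R$. Lemma 3 applies because $x_0$ and $s_i$ have different types.

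### 4.3 Termination & correctness

**Theorem 1.** *Let $T$ be any finitary set functor with an expressive language. On every regular input, $L^{bt}$ terminates and returns the minimal form.*

*Suppose that the input is $k$-branching, that its minimal form has $n$ states and that counterexamples have size at most $m$. Put $\kappa=\kappa_T(k)$ and $N=N_\kappa(n)$. Then $L^{bt}$ makes at most $N$ inspections, at most $N$ conjectures and $\mathcal O(N\cdot kn(m+kn))$ logical queries.*

*Proof.* We use three facts, which are proved in the next subsection.

- Backtracking is a legal move of the game and yields a stack table (Lemma 4).
- A table that passes the audit has at most $n$ entries (Lemma 5).
- After a counterexample the table is not closed, so Step 5 is always possible (Lemma 6).

Count the initial entry as the only pick at height $1$. A play at height $i+1$ is abandoned only by backtracking at a height $\le i$, and this replaces or deletes the entry at height $i$. So while one pick stays at height $i$, all picks at height $i+1$ belong to a single play. By Lemma 5 no pick is made above height $n+1$. The picks thus form a finitely branching tree of finite depth. Each return to Step 2 follows a new pick, so the algorithm terminates, necessarily with an accepted conjecture.

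Let $h:S\to Z$ and $h':Y\to Z$ be morphisms identifying the point of this conjecture with $y_0$. Since $Y$ has no proper quotient, $h'$ is injective. Since $Y$ has no proper pointed subcoalgebra, the subcoalgebra $h[S]\cap h'[Y]$ is all of $h'[Y]$. As $\#S\le n$, the map $h$ is a bijection onto $h'[Y]$. Hence the conjecture is isomorphic to $(Y,\delta,y_0)$.

On a $k$-branching input each play has at most $\kappa$ picks, so at most $\kappa^{i-1}$ picks are made at height $i$. Each pick leads to at most one inspection and one conjecture, and only if its height is at most $n$. This gives the first two bounds.

Finally, $\#R\le kn+1$ at all times. There are at most $N_\kappa(n+1)=\kappa N+1$ audits. Each starts by reducing $\Sigma$ to at most $kn$ formulas and adds at most $n$ witnesses, at a cost of at most $n(kn+1)$ logical queries. An inspection costs at most $k(kn+n)$ logical queries, and a counterexample at most $m(kn+1)$. As $\kappa\le k$, the last bound follows. ∎

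*Remark 1.* If $T$ has no cube, an optimal pick cannot be cancelled. By Lemma 4 every stack table would then pass the audit, and by Lemma 5 it has at most $n$ entries. So Step 2 can be omitted. The resulting algorithm makes at most $n$ inspections and $n$ conjectures. It asks only about subformulas of counterexamples, using $\mathcal O(kmn^2)$ logical queries. These are the bounds stated in [2].

### 4.4 Termination Lemmas

**Lemma 4.** *If the block $D$ of $s_i$ in $\pi_\Sigma(s_{p(i)})$ is dead, then $D$ cancels $s_i$ in the position at height $i$. Backtracking preserves (I1) and (I2).*

*Proof.* By (I1) we have $D\subseteq C_i$. If $D=C_i$, then $C_i$ would be dead in $\pi_i$ by Lemma 1. So $D\subsetneq C_i$. Now $\pi_\Sigma(s_{p(i)})$ refines $(\pi_i)_D$, which is (I1) for the new position. The two partitions share the block $D$, so $D$ is dead in $(\pi_i)_D$, again by Lemma 1. Condition (I2) is preserved because $C_i$ shrinks and the lower entries are unchanged. ∎

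The next lemma is the purpose of the audit. The entries themselves need not be equivalent to states of $Y$, but their types must occur in $Y$.

**Lemma 5.** *If the loop in Step 2 runs through a table with $j$ entries without backtracking, then $j\le n$.*

*Proof.* For $i\ge2$ let $\Sigma_i$ be the value of $\Sigma$ when height $i$ is considered, and let $w_i$ be the witness added there. Let $\Sigma_1$ be the final value of $\Sigma$. Then $\Sigma_j\subseteq\dots\subseteq\Sigma_1$ and $w_i\in\Sigma_{i-1}\subseteq\Sigma_{p(i)}$.

By induction on $i$ we find $y_i\in Y$ with the same $\Sigma_i$-type as $s_i$. For $i=1$ take $y_0$. For $i\ge2$, the state $s_{p(i)}$ satisfies $w_i$, and hence so does $y_{p(i)}$. By Lemma 3, $y_{p(i)}$ has a successor $y_i$ with the $\Sigma_i$-type of $s_i$.

The entries have distinct $\Sigma_j$-types, so $y_1,\dots,y_j$ are distinct. ∎

The last lemma adapts Lemmas 3 and 7 of [2] to our weaker notion of closedness.

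**Lemma 6.** *Let $\varphi$ be a counterexample to the conjecture $H=(S,\eta,x_0)$ of a closed table. Then the table is not closed for $\Sigma'=\Sigma\cup\mathrm{Sub}(\varphi)$.*

*Proof.* Suppose it is closed. We show by induction that each $\psi\in\mathrm{Sub}(\varphi)$ has the same truth value in $H$ and in $X$ at every entry $s$. For $\psi=\varphi$ and $s=x_0$ this is a contradiction.

The Boolean cases are clear, so let $\psi=\heartsuit(\psi_1,\dots,\psi_l)$. Define $f,g:\mathrm{Base}(\gamma(s))\to2^l$ as follows: $f(x)$ lists the truth values of the $\psi_i$ at $\rho(x)$ in $H$, and $g(x)$ lists their truth values at $x$ in $X$. Both maps are constant on the blocks of $\pi_{\Sigma'}(s)$.

A live block has the $\Sigma'$-type of some entry $s'$, and $\rho$ maps it to $s'$. By the induction hypothesis $f$ and $g$ agree on this block. Lemma 1 gives $Tf(\gamma(s))=Tg(\gamma(s))$, and the claim for $\psi$ follows by naturality. ∎

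## 5 A Matching Lower Bound

### 5.1 Rich logics

A lower bound needs some behaviour that can be hidden. If $\#T1=1$, for instance, all states are equivalent, whatever the cancellation number. Each $a\in T1$ defines a one-state coalgebra $\ell_a$, and we will hide one of these.

**Definition 3.** The pair $(T,\Lambda)$ is *rich* if there is a nonempty collection of nonempty subsets of $T1$, called *large*, such that the following hold for every large $P$.

- (R1) For each formula $\psi$ there is a large $P'\subseteq P$ such that $\psi$ has the same truth value at all $\ell_a$ with $a\in P'$.
- (R2) For each finite coalgebra $H$ there are a large $P'\subseteq P$ and a formula that is false throughout $H$ and true at all $\ell_a$ with $a\in P'$.

It is *very rich* if, in addition, every descending sequence of large sets has a nonempty intersection.

*Example 1.* In the first two items we fix some $c\in T1$, and extend a separating set of liftings for $T$ by nullary operators.

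1. The functor $\mathcal P\mathsf{At}\times T$ with an infinite set $\mathsf{At}$ of propositional variables is very rich. A large set consists of all pairs $(v,c)$ where $v$ has prescribed values on finitely many variables. For (R1), fix the variables of $\psi$. For (R2), choose for each state of $H$ a literal in a fresh variable that is false there, and take the conjunction.
2. The functor $A\times T$ with an infinite label set $A$ and tests $p_a$ for "the label is $a$" is rich. The large sets are the cofinite subsets of $A\times\{c\}$. For (R1), remove the labels mentioned in $\psi$. For (R2), use the conjunction of $\neg p_a$ over the labels occurring in $H$. If $A$ is uncountable, the logic is very rich.
3. For a commutative monoid $M$, let $M^{(X)}$ be the set of finitely supported maps $X\to M$. Let $\langle a\rangle\varphi$ say that the successors satisfying $\varphi$ have total weight $a$. If $M$ is infinite, this logic is rich, with the cofinite sets as large sets. For (R1), remove $0$ and the weights mentioned in $\psi$. For (R2), argue as in item 2 with $\langle a\rangle\top$ in place of $p_a$. If $M$ is uncountable, the logic is very rich.

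### 5.2 The bound

**Theorem 2.** *Let $(T,\Lambda)$ be rich. Let $(t,\pi,C)$ be a position of rank $r$ with $\#\mathrm{Base}(t)\le k$ and $\#\pi=q+1$, and let $n>q$. Then every learner can be forced to make $N_r(n-q)$ requests on a finite $k$-branching input whose minimal form has at most $n$ states. If $(T,\Lambda)$ is very rich, it can be forced to make $N_r(n-q)$ inspections.*

We first describe the inputs. Put $d=n-q-1$. Using (R2) repeatedly, choose pairwise inequivalent one-state coalgebras $e_B$, one for each block $B\neq C$ of $\pi$.

For $a\in T1$ define a chain of states. Put $c_0(a)=\ell_a$. Let $c_{h+1}(a)$ be a new state whose transition arises from $t$ by substituting $c_h(a)$ for all elements of $C$, and $e_B$ for all elements of each other block $B$. The state $c_d(a)$ lies in a coalgebra with $d+1+q=n$ states.

The inputs disguise such a chain as a tree. Their states are the $e_B$ and the *nodes*, which are the words over $C$ of length at most $d$. The point is the empty word. A node $v$ has *level* $d-|v|$, and the nodes of level $0$ are the leaves. The transition of an inner node $v$ arises from $t$ by substituting $vx$ for each $x\in C$, and $e_B$ for all elements of each other block $B$.

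A map $\mathrm{val}$ on the nodes is *admissible* if for every inner node $v$ there is a possibly empty play from $(t,\pi,C)$ such that $x\mapsto\mathrm{val}(vx)$ is constant on each cancelled set and equals $\mathrm{val}(v)$ on the remainder. An admissible map into $T1$ determines a $k$-branching input, by making each leaf $v$ a copy of $\ell_{\mathrm{val}(v)}$.

*Proof of Theorem 2.* We use two facts, which are proved in the next subsection.

- A node $v$ of level $h$ is equivalent to $c_h(\mathrm{val}(v))$ (Lemma 7). In particular, the minimal form has at most $n$ states.
- Conditions (R1) and (R2) extend from the states $\ell_a$ to the states $c_h(a)$ (Lemma 8).

*The teacher's strategy.* The teacher keeps a large set $P$ and an admissible map $\mathrm{val}$ into $T1+\{*\}$. Nodes with value $*$ are *open*. For each inner node she records a play that witnesses admissibility, in which Hider follows a strategy guaranteeing $r-1$ cancellations. The node is *spent* once $r-1$ cancellations have been made.

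She maintains three conditions: the root is open, the parent of an open node is open, and a child $vx$ of an open node $v$ is open iff $x$ is in the remainder at $v$. Initially all nodes are open and all plays are empty.

Inspections of states other than open leaves have determined answers. By Lemma 7, so do logical queries at states that are not open. The other requests are treated as follows.

- *A logical query at an open node of level $h$.* She shrinks $P$ so that the answer is the same for all $c_h(a)$ with $a\in P$, and gives this answer.
- *A conjecture $H$.* She shrinks $P$ and returns a formula that is false throughout $H$ and true at all $c_d(a)$ with $a\in P$.
- *An inspection of an open leaf.* We say that the inspection *reaches* this leaf, and that it reaches the parent of a reached node if that parent is spent.
  - If it reaches the root, she *gives up*: she replaces $*$ everywhere by one element of $P$ and answers truthfully from then on.
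  - Otherwise let $vx$ be the reached node nearest to the root. Then $v$ is open and not spent, and $x$ is in its remainder. She treats $x$ as Seeker's pick at $v$ and obtains Hider's reply $D$. She chooses $b\in P$ and replaces $*$ by $b$ throughout the subtrees rooted at the nodes $vx'$ with $x'\in D$. The leaf now has value $b$, and she answers accordingly.

These updates preserve admissibility and the three conditions. A node always receives its value from the current set $P$, which is contained in all earlier ones. So at every moment, replacing $*$ by any $a\in P$ gives an input for which all answers so far are correct.

*Counting inspections.* We claim that when an inspection reaches a node $v$ of level $h$, at least $N_r(h+1)$ nodes in the subtree of $v$ have been inspected, counting the present one. This is clear for $h=0$.

If $h>0$, then $v$ is spent. Each of its $r-1$ cancellations was caused by an inspection that reached a child in the cancelled set. The present inspection reaches a child in the remainder. So $r$ distinct children have been reached. The node $v$ has also been inspected, since its children are known. By induction the total is at least $1+rN_r(h)=N_r(h+1)$.

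*Conclusion.* If the teacher gives up, the learner has made at least $N_r(d+1)=N_r(n-q)$ inspections. Suppose that she never gives up. Then no conjecture is accepted. Every finite part of the run is a run on some input, so a correct learner makes infinitely many requests. Fixing $a\in P$ after $N_r(n-q)$ requests proves the first assertion.

In the very rich case some $a$ lies in all the sets $P$. The map $\mathrm{val}$ changes only finitely often, since the tree is finite. The whole infinite run is then a run on a single input, which contradicts the correctness of the learner. So in this case the teacher does give up. ∎

### 5.3 Lemmas for the lower bound

**Lemma 7.** *In the input given by an admissible map into $T1$, every node $v$ of level $h$ is behaviourally equivalent to $c_h(\mathrm{val}(v))$.*

*Proof.* We check that the map which sends each node $v$ of level $h$ to $c_h(\mathrm{val}(v))$ and fixes the $e_B$ is a morphism. This is clear at the leaves and at the $e_B$.

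Let $v$ have level $h+1$. The image of its transition is $Tf(t)$, where $f$ sends $x\in C$ to $c_h(\mathrm{val}(vx))$ and each other block $B$ to $e_B$. The transition of its image is $Tg(t)$, where $g$ sends all of $C$ to $c_h(\mathrm{val}(v))$ and agrees with $f$ elsewhere. By admissibility and Lemma 2, these are equal. ∎

**Lemma 8.** *For every $h$, conditions (R1) and (R2) hold with $c_h(a)$ in place of $\ell_a$.*

*Proof.* For (R1), shrink $P$ so that every subformula of $\psi$ has a constant truth value at the states $\ell_a$. By induction on $h$, using naturality, the $\mathrm{Sub}(\psi)$-type of $c_h(a)$ is then independent of $a\in P$.

For (R2), enlarge $H$ so that it is nonempty and contains all the $e_B$. We construct the required formula $\theta_h$ by induction, and (R2) itself provides $\theta_0$. Given $\theta_h$, let $\Sigma$ consist of $\theta_h$ and finitely many formulas that distinguish the $e_B$ from each other. Shrink $P$ so that $\sigma=\tau_\Sigma(c_h(a))$ is independent of $a\in P$. As $\theta_h\in\sigma$, no state of $H$ has type $\sigma$.

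Applying $T\tau_\Sigma$ to the transition of $c_{h+1}(a)$ now gives an element $u$ that is independent of $a$. It is the image of $t/\pi$ under an injection that sends $C$ to $\sigma$. Since $C$ is live, $\sigma\in\mathrm{Base}(u)$. Let $\theta_{h+1}$ be the witness from Lemma 3. It holds at every $c_{h+1}(a)$ with $a\in P$, and it fails throughout $H$. ∎

*Remark 2.* The teacher does not need long counterexamples. In the cases of Example 1, the formula $\theta_0$ has size $\mathcal O(\#H)$. The same modality serves at every level, so each step adds a bounded number of subformulas. The counterexample thus has size $\mathcal O(\#H+n)$, with a constant depending on the position. If $r\ge2$, no learner whose conjectures have size polynomial in $n$ can make do with a number of requests polynomial in $k$, $m$ and $n$.

### 5.4 The dichotomy

Let $I(n,k)$ be the least number of inspections with which some learner handles all $k$-branching inputs whose minimal form has at most $n$ states.

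**Corollary 1.** *Let $(T,\Lambda)$ be very rich, suppose that some $k$-branching coalgebra has a state with a successor, and put $\kappa=\kappa_T(k)$. For $n\ge k$,*
$$N_\kappa(n-k+1)\le I(n,k)\le N_\kappa(n).$$
*For fixed $k$ we therefore have $I(n,k)=n-\mathcal O(1)$ if $\kappa=1$, and $I(n,k)=\Theta(\kappa^n)$ otherwise.*

*Proof.* A position exists, because every block of a partition into singletons is live. Apply Theorem 2 to a position of rank $\kappa$, noting that $q\le k-1$. The upper bound is Theorem 1. ∎

**Corollary 2.** *For a finitary functor $T$, consider $\mathcal P\mathsf{At}\times T$ with the logic of Example 1(1). The following are equivalent.*
1. *$T$ has no cube.*
2. *Some learner handles all regular inputs with at most $n$ inspections and $n$ conjectures, where $n$ is the size of the minimal form.*
3. *For every $k$ we have $I(n,k)=o(2^n)$.*

*Proof.* The functors $T$ and $\mathcal P\mathsf{At}\times T$ have the same cancellation numbers. So 1 implies 2 by Remark 1. Clearly 2 implies 3, and 3 implies 1 by Corollary 1. ∎

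## 6 Examples

*Example 2 (Functors without cubes).* If $T$ preserves inverse images, then $\mathrm{Base}(Tf(t))=f[\mathrm{Base}(t)]$ for all $f$ and $t$ [5, Theorem 8.1]. Every block is then live, so $T$ has no cube. This covers automata, Mealy machines, Kripke frames and Markov chains.

The converse fails. Let $GX$ be the set of finite sets of two-element subsets of $X$, viewed as simple graphs. Let $Gf$ take images and delete the edges that collapse. A block is live iff some edge leaves it. Dead blocks exist, so $G$ does not preserve inverse images. But if Seeker picks an end point of an edge leaving $C$, Hider cannot cancel it. So $G$-coalgebras fall outside the scope of [3] and can still be learned with $n$ inspections.

By Proposition 1, $n$ inspections also suffice for the $2$-branching coalgebras of any finitary functor.

*Example 3 (Weighted systems).* If $a+b=0$ implies $a=0$ in the commutative monoid $M$, then $M^{(-)}$ has no dead blocks (cf. [8]), and $\kappa=1$.

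Otherwise take $a\neq0$ and $b$ with $a+b=0$, and let $r=\lceil k/2\rceil$. Let $t$ have $r$ successors of weight $a$ and $r-1$ further successors of weight $b$, all in one block. The block has weight $a$ and is live. Hider can cancel $r-1$ times, by pairing each pick with a successor from the other group. Together with Proposition 1 this gives $\kappa=\lceil k/2\rceil$, attained at a position with $q=0$.

For real weights, Theorems 1 and 2 therefore meet:
$$I(n,k)=1+\lceil k/2\rceil+\dots+\lceil k/2\rceil^{\,n-1}\qquad\text{for all }n,k\ge1 .$$
For integer weights the same number is a lower bound on the total number of requests. With three successors per state it is already $2^n-1$.

The subfunctor of $\mathbb Z^{(-)}$ given by supports of size at most $2r-1$ has cancellation number $\min(r,\lceil k/2\rceil)$. So every value allowed by Proposition 1 occurs.

*Example 4 (Monotone neighbourhood models).* Cancellation does not require subtraction. The finitary monotone neighbourhood functor sends $X$ to the set of monotone Boolean functions of finitely many variables from $X$. Let $t$ be the majority function of $2r-1$ variables, all in one block. As long as $r$ variables are identified, the others are irrelevant. Hider can therefore cancel $r-1$ picks as singletons. Again $\kappa=\lceil k/2\rceil$ and $q=0$. With infinitely many propositional variables, $I(n,k)$ has the same exact value as for real weights.

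*Example 5 (A divergent run of $L^{co}$).* Take $T=\mathbb N\times\mathbb Z^{(-)}$ with the operators $p_a$ and $\langle a\rangle$, and consider the input
$$\gamma(x_0)=(0,\;y+g-g'),\qquad\gamma(y)=(1,\,0),$$
$$\gamma(g)=\gamma(g')=(1,\,z_0),\qquad\gamma(z_i)=(i+2,\;z_{i+1})\quad(i\ge0).$$
Its minimal form has two states, corresponding to $x_0$ and $y$.

The first conjecture of $L^{co}$ is a loop with label $0$, and the teacher answers with $\langle1\rangle p_1$. The states $y,g,g'$ agree on all subformulas of this formula. Suppose that $L^{co}$ selects $g$. The teacher answers every later conjecture with
$$\varphi_i=\langle1\rangle\big(p_1\wedge\langle1\rangle\neg\langle1\rangle^{i}p_{i+2}\big),$$
where $i$ is chosen so that the label $i+2$ does not occur in the conjecture.

The subformula $\neg\langle1\rangle^ip_{i+2}$ and the test $p_1$ hold at both $y$ and $g$. All other subformulas of $\varphi_i$ fail at both. Hence $g$ continues to represent $y$. In each conjecture the point therefore has an edge of weight $1$ to the class of $g$, which in turn has an edge of weight $1$. So $\varphi_i$ is true in the conjecture, whereas it is false at $x_0$. The algorithm never stops. No dead block ever appears in its tables, so merely discarding dead blocks would not help.

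Now run $L^{bt}$ with the same first counterexample and the same pick $g$, and let its first audit retain the test $p_1$ and add the witness $\langle1\rangle p_1$. It inspects $g$ and pushes $z_0$. The next audit adds a witness for the type of $z_0$ at $g$. This formula holds at $g$ and $g'$ and fails at $y$, so the block $\{g,g'\}$ is exposed as dead. The algorithm backtracks, picks $y$ and makes the correct conjecture. It has used $3=N_2(2)$ inspections.

## 7 Conclusions

Every regular coalgebra of a finitary set functor can be learned by the means proposed in [2]. The number of states that have to be inspected is governed by an integer that can be read off single transitions. For very rich logics, the boundary between linear and exponential cost is the existence of a cube, and the worst case over all functors is that of real weights.

Three questions remain. Our lower bound needs infinitely many one-state behaviours, so it does not apply when $T1$ is finite. It concerns deterministic learners, and we do not know the best base of the exponential for randomised ones. Finally, in the presence of cubes our bound on the number of conjectures is exponential too. We do not know whether the optimal number of inspections can always be achieved with only $n$ conjectures.
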